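# How Much Global Imbalance Can Discrepancy-Aware Aggregation Remove? Asymptotic Limits under Dirichlet Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDisco sets aggregation weights from two numbers per client: the dataset size, and the discrepancy between the client's category distribution and the uniform one. We determine how much global category imbalance these numbers can remove. We use an independent-Gamma model of the two standard Dirichlet partitions, with real-valued category amounts, a fixed imbalance ratio $\rho>1$, $K$ clients and $C\to\infty$ categories.

For the L2, cosine and KL discrepancies, the minimax residual imbalance is a staircase in $\log_C K$ that stays positive for every polynomial $K$. For L2 and cosine under FedDisco's partition, with $C^{r-1}\ll K\ll C^r$, the best fixed real weights have limiting $\ell_1$ error exactly $1/\mathcal T_{2r-1}(\frac{\rho+1}{\rho-1})$, where $\mathcal T_m$ is a Chebyshev polynomial. For smooth Lipschitz losses with weight decay, algorithms with unlimited black-box access to the client objectives follow the same staircase and save one factor $C$ in clients.

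The obstruction comes from the metric. With a reversed discrepancy and no ReLU, FedDisco's affine formula is exactly unbiased and has error $O(\sqrt{C/K})$. This holds with reverse $\chi^2$ in FedDisco's partition when the concentration is $\beta>2$, and with reverse KL in the other partition.

## 1. Introduction

In federated learning (FL), the pooled data can be long-tailed even though the model should serve all categories equally. Weighting clients by dataset size then optimizes the wrong objective. A server that knew every local histogram could search for correcting weights, but clients may not want to disclose them.

FedDisco (Ye et al., 2023) asks each client for one discrepancy value $d_k$. It uses the weights $p_k\propto\mathrm{ReLU}(n_k-a\,d_k+b)$, where $n_k$ is the relative dataset size. Its authors report gains on globally imbalanced data with a uniform test set, and similar accuracy across discrepancy metrics. Their convergence theorem concerns the size-weighted objective, so it does not say how close such weights can come to the uniform target.

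We answer this question in a Gamma model of Dirichlet partitions. With $K$ clients, the server can estimate joint cumulants of updates, sizes and discrepancies only up to an order determined by $\log_C K$. Each cumulant weights a category by a known function of its abundance. Removing imbalance thus amounts to approximating the constant function by these functions, and we prove that asymptotically nothing else helps.

Our contributions, all within this model, are as follows:

1. For L2, cosine, KL and all other power discrepancies of positive order, we find the exact limiting minimax error of fixed weights as $C\to\infty$, whenever $K$ lies strictly between consecutive powers of $C$.
2. We find the corresponding limit for all black-box algorithms on smooth Lipschitz losses with weight decay. Both limits are positive.
3. We give explicit affine weights with no error floor. They use reverse KL in one partition and reverse $\chi^2$, for $\beta>2$, in the other.

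## 2. Background of Federated Learning

Fix $I=[\theta_-,\theta_+]\subset(0,\infty)$ with $\rho=\theta_+/\theta_->1$. Category $c$ has an unknown abundance $\theta_c\in I$. Client $k$ holds a real amount $Y_{k,c}\sim\mathbb P_{\theta_c}$ of it, independently over $k$ and $c$. We consider two partitions.

- **Category-wise.** $\mathbb P_\theta$ is Gamma with shape $\beta$ and scale $\theta$. Given its total, each category is split among the clients by $\mathrm{Dir}(\beta,\dots,\beta)$. This is the NIID-1 setting of Ye et al., with random category totals.
- **Client-wise.** $\mathbb P_\theta$ is Gamma with shape $\theta$ and scale $1$. Each local distribution is $\mathrm{Dir}(\theta_1,\dots,\theta_C)$, as in Hsu et al. (2019), and is independent of the dataset size.

Write $N_k=\sum_cY_{k,c}$, $n_k=N_k/\sum_lN_l$ and $\mathbf D_{k,c}=Y_{k,c}/N_k$. The population frequencies are $\pi_c=\theta_c/\sum_{c'}\theta_{c'}$, and the target is $\mathbf T_c=1/C$. Weights $p$ produce the aggregated distribution $\mathbf q=\sum_kp_k\mathbf D_k$.

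Let $\phi_\lambda(y)=y^\lambda$ for $\lambda\ne0,1$, and let $\phi_1(y)=y\log y$ and $\phi_0(y)=\log y$. A discrepancy $d_k$ has *order $\lambda$* if it is a strictly monotone function of $\sum_c\phi_\lambda(\mathbf D_{k,c})$. L2 distance and cosine similarity to $\mathbf T$ have order 2. The divergence $\mathrm{KL}(\mathbf D_k\|\mathbf T)$ has order 1. By homogeneity, reporting $(N_k,d_k)$ is equivalent to reporting $(N_k,Q_k)$, where
$$Q_k=\sum_c\phi(Y_{k,c}),\qquad \phi=\phi_\lambda .$$

Constants $A$ and $O(\cdot)$ may depend on fixed model parameters. They never depend on $C$, $K$, the abundances or the model dimension. We write $x\ll y$ for $x/y\to0$.

## 3. Motivating Observations

**Convex weights cannot rebalance many categories.** This is true even when all histograms are known.

**Proposition 3.1.** *In either partition, for $0<t\le2$, with probability at least $1-Ke^{-t^2C/A}$, all nonnegative weights summing to one satisfy $\|\mathbf q-\mathbf T\|_1\ge\|\pi-\mathbf T\|_1-t$.*

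*Proof.* See Appendix A.2.

Normalized ReLU weights therefore need exponentially many clients to remove a constant amount of imbalance. From now on we allow arbitrary real weights.

**Signed weights act through covariances.** Let $\bar Q$ be the mean of the $Q_k$, and take
$$p_k=\frac{N_k(Q_k-\bar Q)}{(K-1)C}.\tag{1}$$
Then $C\mathbf q_c$ is the sample covariance of $(Y_{k,c},Q_k)$. Since categories are independent,
$$C\,\mathbb E\mathbf q_c=\mathrm{Cov}_{\theta_c}(Y,\phi(Y)).\tag{2}$$
These weights are unbiased for $\mathbf T$ if this covariance equals one for every abundance. Otherwise, the server can try to correct it with higher cumulants.

## 4. Theoretical Analysis

**Minimax errors.** We make two assumptions.

**Assumption 4.1 (Category Losses).** The local and target objectives are
$$F_k=h+\sum_c\mathbf D_{k,c}\ell_c,\qquad F=h+\sum_c\mathbf T_c\ell_c,\qquad h(\mathbf w)=\tfrac\mu2\|\mathbf w\|^2,$$
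with $\mu>0$. Each $\ell_c$ is $L$-smooth and $G$-Lipschitz, may be nonconvex, and is fixed before the partition is drawn.

**Assumption 4.2 (Information).** The server knows $C,I,\beta,\mu,L,G$, the partition type and the reports $(N_k,d_k)$. *Fixed weights* are any real weights computed from this information. An *algorithm* may also use the entire functions $F_1,\dots,F_K$. Both may be randomized.

Algorithms thus include every local solver and server rule that accesses the data through the $F_k$, with unlimited rounds. Define
$$\mathcal B=\inf_{\text{fixed weights}}\ \sup_{\theta}\ \mathbb E\|\mathbf q-\mathbf T\|_1,\qquad \mathcal E=\inf_{\text{algorithms}}\ \sup_{\theta,\ell}\ \mathbb E\|\nabla F(\hat{\mathbf w})\|/G,$$
where $\hat{\mathbf w}$ is the output model.

Let $\kappa_{i,j}(\theta)$ be the joint cumulant of $i$ copies of $Y$ and $j$ copies of $\phi(Y)$, for $Y\sim\mathbb P_\theta$. Set
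$$\mathcal V_r=\mathrm{span}\{\kappa_{i,j}:i\ge1,\ j\ge0,\ i+j\le r\},\qquad e_r=\min_{P\in\mathcal V_r}\ \max_{\theta\in I}|1-P(\theta)|.$$

**Theorem 4.3 (Minimax staircase).** *Under Assumptions 4.1–4.2, fix either partition, a discrepancy of order $\lambda>0$, and an integer $r$. Let $C\to\infty$.*

*(a) For $r\ge1$, we have $\mathcal B\le e_r+A(C^{r-1}/K)^{1/2}$. If $K\ll C^r$, then $\liminf\mathcal B\ge e_r$.*

*(b) For $r\ge2$, we have $\mathcal E\le e_r+A(C^{r-2}/K)^{1/4}$. If $K\ll C^{r-1}$, then $\liminf\mathcal E\ge e_r$.*

*In particular, if $C^{r-1}\ll K\ll C^r$, then $\mathcal B\to e_r$ and $\mathcal E\to e_{r+1}$. The lower bounds hold even if the server is told $\theta$.*

*Proof.* See Appendices A.4 and A.5.

**Heights of the steps.** Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$.

**Theorem 4.4 (Error floors).** *In either partition, $e_r>0$ for all $\lambda>0$ and $r\ge1$. For L2 and cosine,*
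$$e_r=\frac1{\mathcal T_{2r-1}\big(\frac{\rho+1}{\rho-1}\big)}\ \text{ (category-wise)},\qquad e_r=\frac1{\mathcal T_{r}\big(\frac{\rho+1}{\rho-1}\big)}\ \text{ (client-wise)}.$$
*For $\mathrm{KL}(\mathbf D_k\|\mathbf T)$ in the category-wise partition,*
$$e_r\ge\prod_{m=1}^r\tanh^m\Big(\frac{m\log\rho}{r(r+1)}\Big).$$

*Proof.* See Appendix A.3.

So no polynomial number of clients removes the imbalance with these metrics. For L2, with large $\rho$ and small fixed $\varepsilon$, reaching error $\varepsilon$ takes $C^{\Theta(\sqrt\rho\log(1/\varepsilon))}$ clients.

Table 1 evaluates the limits at $\rho=20$, a ratio used by Ye et al. Its last two columns come from Section 5.

*Table 1. Limiting minimax errors in the category-wise partition. The reverse $\chi^2$ columns assume $\beta>2$.*

| Clients | L2: $\mathcal B$ | L2: $\mathcal E$ | Reverse $\chi^2$: $\mathcal B$ | Reverse $\chi^2$: $\mathcal E$ |
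|---|---|---|---|---|
| $1\ll K\ll C$ | 0.905 | 0.480 | 0.905 | 0 |
| $C\ll K\ll C^2$ | 0.480 | 0.204 | 0 | 0 |
| $C^2\ll K\ll C^3$ | 0.204 | 0.083 | 0 | 0 |

## 5. FL with Reversed Discrepancy

### 5.1. Framework

The floors are positive because, for $\lambda>0$, every cumulant vanishes as a category's abundance tends to zero. A discrepancy that diverges on missing categories can avoid this.

**Theorem 5.1 (Unbiased affine weights).** *Let $K,C\ge2$.*

*(a) In the category-wise partition with $\beta>2$, use the reverse $\chi^2$ divergence $d_k=\sum_c\mathbf T_c^2/\mathbf D_{k,c}-1$ and*
$$p_k=\frac{(\beta-1)C}{(K-1)a}\,(n_k-a\,d_k-a),\qquad \frac1a=\frac1K\sum_l\frac{1+d_l}{n_l}.$$

*(b) In the client-wise partition, use $d_k=\mathrm{KL}(\mathbf T\|\mathbf D_k)$ and*
$$p_k=n_k-a\,d_k+a\,\bar d,\qquad a=\frac{\bar N}{K-1},$$
*where bars denote means over clients.*

*In both cases, for every $\theta\in I^C$,*
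$$\mathbb E\mathbf q=\mathbf T,\qquad \mathbb E\|\mathbf q-\mathbf T\|_1\le A\sqrt{C/K}.$$
*Under Assumptions 4.1–4.2, these discrepancies also give $\mathcal E\le AK^{-1/4}$ for every $C$.*

*(c) In the category-wise partition with any $\beta>0$, for every $\gamma>0$ there is a polynomial $\phi$ such that the reports $Q_k$ and weights (1) give $\mathbb E\|\mathbf q-\mathbf T\|_1\le\gamma+A_\gamma\sqrt{C/K}$.*

*Proof.* See Appendix A.6.

The weights in (a) and (b) have FedDisco's form $n_k-a\,d_k+b$, with the ReLU removed and $a,b$ computed from the reports.

Their linear requirement on $K$ is optimal in order. For any report that is symmetric in the categories, $K\ll C$ implies $\liminf\mathcal B\ge e_1=\frac{\rho-1}{\rho+1}$ (Appendix A.5).

### 5.2. Discussions

**Communication.** Each client sends its size and one scalar, once, as in FedDisco.

**Modularity.** The gradient of $h+\sum_kp_k(F_k-h)$ is everywhere within $G\|\mathbf q-\mathbf T\|_1$ of $\nabla F$. Any solver that handles signed weights, such as gradient descent, inherits this guarantee. We do not analyze drift from multiple local steps.

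**Scope.** The results have four restrictions.

- The lower bounds are asymptotic in $C$, so they are consistent with the gains Ye et al. observe on ten categories.
- Theorem 4.3 does not cover the L1 discrepancy.
- The lower bounds exclude other uses of labels, such as class-balanced local losses or inference from a known network architecture.
- Amounts are real-valued. With integer counts a category can be absent, and a reversed discrepancy then needs smoothing, which we do not analyze.

## 6. Related Works

### 6.1. Aggregation Weight Adjustment

Ye et al. (2023) derive their weights by minimizing a reformulated upper bound. Li et al. (2023) learn weights on proxy data.

The closest optimality result we know is that of Kuruzov et al. (2026). They match a Bayesian minimax bound when client biases are independent and mean-zero, and they show that a bias shared by all clients is unidentifiable. Global imbalance is such a shared bias. Our results quantify how much of it a discrepancy report makes recoverable.

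Other methods use richer information. Quadrianto et al. (2009) recover category means from full label proportions. Fed-CBS (Zhang et al., 2023) uses pairwise inner products of histograms. Wang et al. (2021) infer imbalance from classifier updates.

### 6.2. Moment Methods

The duality between moment matching and best approximation follows Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) meet the same Chebyshev problem in support-size estimation. Daskalakis and Papadimitriou (2015) use matched parameter moments to make sums of independent variables indistinguishable.

Our cumulant estimator is the formula of Good (1975). The covariance identities behind Theorem 5.1 are Gamma Stein identities (Hudson, 1978). Signed affine weights are classical in survey calibration (Deville and Särndal, 1992).

## 7. Conclusions

In the Gamma model with many categories, the L2, cosine and KL discrepancies leave a positive worst-case imbalance for every polynomial number of clients. We determined this imbalance and showed that unlimited black-box optimization gains exactly one step of the staircase. Reversing the discrepancy and allowing signed weights removes the floor under the conditions of Theorem 5.1. Integer counts and the full staircase for L1 remain open.

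## A. Theoretical Analysis

### A.1. Preliminaries

Besides standard probability inequalities, we use three published results.

**Fact 1** (Bhattacharya and Ranga Rao, 1976, Theorem 19.2). Let $X_1,X_2,\dots$ be centered i.i.d. vectors with nonsingular covariance and all moments finite. Suppose their characteristic function is in $L^p$ for some finite $p\ge1$. Let $g$ be the centered Gaussian density with the same covariance. For each integer $s\ge3$ and all large $\nu$, the sum $\nu^{-1/2}\sum_{i\le\nu}X_i$ has density
$$g(x)\Big(1+\sum_{j=1}^{s-2}\nu^{-j/2}H_j(x)\Big)+O\big(\nu^{-(s-2)/2}(1+\|x\|)^{-s}\big),$$
uniformly in $x$. The polynomial $H_j$ depends only on cumulants of order at most $j+2$.

**Fact 2** (van der Corput; Stein, 1993, Chapter VIII). Let $\Phi$ be smooth and real on a compact interval $J$. Suppose $|\Phi^{(m)}|\ge\Lambda$ on $J$, where either $m=2$, or $m=1$ and $\Phi'$ is monotone. Then, for smooth $\psi$,
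$$\Big|\int_Je^{\mathrm i\Phi}\psi\Big|=O\big(\Lambda^{-1/m}(\|\psi\|_\infty+\|\psi'\|_1)\big).$$

**Fact 3** (Leonov and Shiryaev, 1959). Arrange items in $m$ rows of sizes $a_1,\dots,a_m$. The joint cumulant of $Y^{a_1},\dots,Y^{a_m}$ is a sum over those partitions of the items whose row–block incidence graph is connected. Each partition contributes the product, over its blocks, of the cumulant of $Y$ whose order is the block size.

### A.2. Proof of Proposition 3.1

Let $v=\mathrm{sign}(\pi-\mathbf T)$. The event $\langle v,\mathbf D_k\rangle\le\langle v,\pi\rangle-t$ is the event
$$\sum_c(v_c-\langle v,\pi\rangle+t)Y_{k,c}\le0.$$
Since $\mathbb EY_{k,c}\propto\pi_c$, this sum has mean $t\,\mathbb EN_k\ge tC/A$. Its terms are independent and uniformly subexponential. Bernstein's inequality bounds the probability of the event by $e^{-t^2C/A}$.

Outside these $K$ events, every convex combination satisfies
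$$\|\mathbf q-\mathbf T\|_1\ge\langle v,\mathbf q-\mathbf T\rangle\ge\|\pi-\mathbf T\|_1-t.\qquad∎$$

### A.3. Proof of Theorem 4.4

**Positivity.** Each $\kappa_{i,j}$ is a polynomial without constant term in the moments $\mathbb E_\theta[Y^u\phi(Y)^{u'}]$ with $u+u'\ge1$. These moments are analytic in $\theta\in(0,\infty)$, because both families are exponential families.

For $\lambda>0$, each integrand is bounded in absolute value by $A(y^s+y^{s'})$ for some $s,s'>0$. The moment $\mathbb E_\theta Y^s$ equals $\theta^s\Gamma(\beta+s)/\Gamma(\beta)$ or $\Gamma(\theta+s)/\Gamma(\theta)$, and both tend to zero as $\theta\to0$. Hence every $P\in\mathcal V_r$ is analytic on $(0,\infty)$ and tends to zero at the origin. It cannot equal one throughout $I$. Since $\mathcal V_r$ is finite-dimensional, $e_r>0$.

**Order two.** A Gamma variable of shape $\alpha$ and scale one has $m$-th cumulant $\alpha(m-1)!$. By Fact 3, its $\kappa_{i,j}$ is a polynomial in $\alpha$ with nonnegative coefficients and no constant term. The degree is the largest number of blocks in a connected partition.

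The incidence graph has $i+j$ rows and at most $i+2j$ edges, so it has at most $j+1$ blocks. One block meeting every row, together with $j$ singletons, attains this number. The degree is therefore exactly $j+1$.

In the client-wise partition $\alpha=\theta$, so $\mathcal V_r=\mathrm{span}\{\theta,\dots,\theta^r\}$. In the category-wise partition, $\kappa_{i,j}$ is a positive multiple of $\theta^{i+2j}$. The exponents are at most $2r-1$, and $i\in\{1,2\}$ gives all of them. So $\mathcal V_r=\mathrm{span}\{\theta,\dots,\theta^{2r-1}\}$.

By Chebyshev's extremal theorem, the least sup norm on $I$ of a polynomial of degree at most $m$ with value one at zero is $1/\mathcal T_m(\frac{\rho+1}{\rho-1})$. Both formulas follow.

**KL.** Write $Y=\theta X$, so that $\phi(Y)=\theta(X\log X+X\log\theta)$. With $m=i+j$, the cumulant $\kappa_{i,j}$ is $\theta^m$ times a polynomial in $\log\theta$ of degree at most $m-1$.

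Let $z=\rho^{2/(r(r+1))}$ and $\mathsf Sf(\theta)=f(z\theta)$. The operator $\prod_{m=1}^r(1-z^{-m}\mathsf S)^m$ annihilates $\mathcal V_r$. Evaluated at $\theta_-$, it uses only points of $I$. Applying it to $1-P$ gives
$$\prod_m(1-z^{-m})^m\le\max_I|1-P|\cdot\prod_m(1+z^{-m})^m,$$
which is the stated bound. ∎

### A.4. Proof of Theorem 4.3: Upper Bounds

**Estimating one cumulant.** Fix vectors $u_c$, and put $U_k=\sum_cY_{k,c}u_c$. Let $i\ge1$ and $m=i+j\ge2$. Take $m$ clients and $\omega=e^{2\pi\mathrm i/m}$. Write $\tilde U=\sum_{k=1}^m\omega^kU_k$, and define $\tilde N,\tilde Q$ in the same way. Set
$$Z_{i,j}=\frac1{mC}\,\mathrm{Re}\big(\tilde U\tilde N^{i-1}\tilde Q^j\big),\qquad Z_{1,0}=U_1/C .$$
Each estimator has the form $\sum_kp_k\sum_c\mathbf D_{k,c}u_c$, with real $p_k$ that depend only on the reports.

A joint cumulant of order $s$ of the transformed variables is $\sum_k\omega^{ks}$ times the original cumulant. This factor is $0$ for $1\le s<m$ and is $m$ for $s=m$. The moment–cumulant formula and additivity over independent categories give
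$$\mathbb EZ_{i,j}=\frac1C\sum_c\kappa_{i,j}(\theta_c)u_c .\tag{3}$$
This also holds for $Z_{1,0}$.

Next, expand $\mathbb E\|\tilde U\|^2|\tilde N|^{2(i-1)}|\tilde Q|^{2j}$ over $2m$ category indices. The factors are centered and independent across categories, so a term vanishes if some index occurs exactly once. All moments are bounded on $I$. There are $O(C^m)$ remaining terms, and only $O(C^{m-1})$ if $u$ is supported on one category. For $m\le r$ we obtain
$$\mathbb E\|Z_{i,j}\|^2\le AG^2C^{r-2}\quad\text{if all }\|u_c\|\le G\text{ and }r\ge2,\tag{4}$$
$$\mathbb EZ_{i,j}^2\le AC^{r-3}\quad\text{if }u_c=\mathbf 1\{c=c_0\}.\tag{5}$$
Both bounds are immediate for $Z_{1,0}$.

Let $P\in\mathcal V_r$ attain $e_r$. Let $Z$ be the corresponding linear combination of the estimators, computed on a group of $r$ clients.

**Fixed weights.** Zero weights give $\mathcal B\le1$, so assume $K\ge r$. Average the weights of $Z$ over $\lfloor K/r\rfloor$ disjoint groups. By (3) and (5), $\mathbb E\mathbf q_c=P(\theta_c)/C$ and $\mathrm{Var}\,\mathbf q_c\le AC^{r-3}/K$. Summing the biases and standard deviations over $c$ proves the bound in (a).

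**Algorithms.** Let $x=K/C^{r-2}$. The output $0$ gives $\mathcal E\le1$, so assume $x\ge4r^2$. Put
$$\tilde F=h+\frac1C\sum_cP(\theta_c)\ell_c.$$
Then $\|\nabla\tilde F-\nabla F\|\le Ge_r$ everywhere. Since $|P|\le2$ on $I$, the function $\tilde F$ is $L'$-smooth with $L'=\mu+2L$, and $\tilde F(0)-\inf\tilde F\le2G^2/\mu$.

Run $R=\lceil\sqrt x\rceil$ steps of SGD from zero with step size $1/L'$. Each step averages $Z$ over $\lfloor K/(rR)\rfloor$ fresh groups, using $u_c=\nabla\ell_c(\mathbf w)$, and adds $\nabla h(\mathbf w)$. The server can compute this because $U_k=N_k\nabla(F_k-h)(\mathbf w)$.

By (3) and (4), the estimate is conditionally unbiased for $\nabla\tilde F$, with variance at most $AG^2R/x$. Summing the smoothness inequality shows that a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla\tilde F(\hat{\mathbf w})\|^2\le\frac{4L'G^2}{\mu R}+\frac{AG^2R}{x}=O(G^2x^{-1/2}).$$
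This proves the bound in (b). ∎

### A.5. Proof of Theorem 4.3: Lower Bounds

Fix $0<\gamma<e_r$. Constants in this subsection may depend on $\gamma$.

**Lemma A.1.** *There is a finite block of pairs $(\vartheta_l,v_l)\in I\times\{\pm1\}$, $l\le B$, containing both signs, such that*
$$\sum_lv_lP(\vartheta_l)=0\ \text{ for all }P\in\mathcal V_r,\qquad \frac1B\sum_lv_l\ge e_r-\gamma .$$

*Proof.* Let $\mathbf P=(P_1,\dots,P_m)$ be a basis of $\mathcal V_r$. By Hahn–Banach, some norm-one functional on $\mathcal V_r+\mathbb R1$ vanishes on $\mathcal V_r$ and takes the value $e_r$ at $1$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So there are finitely many points $t_j\in I$, signs $s_j$ and convex weights $w_j$ with
$$\sum_jw_js_j\mathbf P(t_j)=0,\qquad\sum_jw_js_j=e_r .$$
Take $\lfloor Mw_j\rfloor$ copies of $(t_j,s_j)$. The residual $\mathbf z_M=\sum_j\lfloor Mw_j\rfloor s_j\mathbf P(t_j)$ is bounded uniformly in $M$.

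Since $1\notin\mathcal V_r$, the derivatives $P_1',\dots,P_m'$ are linearly independent. Choose interior points $y_1,\dots,y_m$ of $I$ at which the vectors $\mathbf P'(y_i)$ form a basis. By the inverse function theorem, the map
$$x\mapsto\sum_i\big(\mathbf P(x_i)-\mathbf P(y_i)\big),\qquad x\in I^m,$$
covers a neighborhood of zero. Fix a positive integer $M_0$ such that $-\mathbf z_M/M_0$ lies in this neighborhood for every $M$, and let $x$ be a preimage.

Adding $M_0$ copies of each $(x_i,+1)$ and $(y_i,-1)$ cancels the residual exactly. Now $B=M+O(1)$ and $\sum_lv_l=Me_r+O(1)$. Take $M$ large. ∎

**The hard abundances.** Use $\nu=\lfloor C/B\rfloor$ copies of the block. Give the remaining categories abundance $\theta_-$ and $v_c=0$. Put
$$U_k=\sum_cv_cY_{k,c},\qquad\bar v=\langle v,\mathbf T\rangle\ge e_r-\gamma-o(1).$$

**Lemma A.2.** *For $r\ge2$, the squared Hellinger distance between the laws of $(U_k,N_k,Q_k)$ and $(-U_k,N_k,Q_k)$ is $O(C^{1-r})$. For $r\ge1$,*
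$$\mathbb E\big(\mathbb E[U_k\mid N_k,Q_k]\big)^2=O(C^{2-r}).\tag{6}$$

*Proof.* Lemma A.1 gives $\mathbb EU_k=0$. For $r=1$, (6) follows from $\mathbb EU_k^2=O(C)$. So let $r\ge2$. One block contributes
$$X^\pm=\sum_{l\le B}\big(\pm v_lY_l,\ Y_l,\ \phi(Y_l)\big),\qquad Y_l\sim\mathbb P_{\vartheta_l}.$$

*Step 1: cumulants.* The cumulant of $X^\pm$ of multi-order $(i,i',j)$ is $\sum_l(\pm v_l)^i\kappa_{i+i',j}(\vartheta_l)$. For even $i$, it does not depend on the sign. For odd $i$ and total order at most $r$, it vanishes by Lemma A.1. So $X^+$ and $X^-$ share all cumulants through order $r$.

*Step 2: characteristic functions.* Let $\chi_\vartheta(a,b)=\mathbb E_\vartheta e^{\mathrm i(aY+b\phi(Y))}$, and let $t=|a|+|b|$ be large. There is a constant $M$ such that the following hold for all small $\delta$, with $J=[\delta,1/\delta]$:

- $|\phi'|\le\delta^{-M}$ and $|\phi''|\ge\delta^M$ on $J$;
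- the density $\psi$ of $Y$ satisfies $\|\psi\|_\infty+\|\psi'\|_1\le\delta^{-M}$ on $J$;
- $\mathbb P_\vartheta(Y\notin J)\le\delta^{1/M}$.

Choose $\delta^{-M}=t^{1/8}$. If $|b|\ge\sqrt t$, the phase has second derivative of size at least $t^{3/8}$. Otherwise, its first derivative is monotone and has size at least $t/2$. In both cases Fact 2 bounds the integral over $J$ by $O(t^{-1/16})$. Hence $|\chi_\vartheta(a,b)|=O(t^{-\eta})$ for some $\eta>0$.

The block contains both signs. So the characteristic function of $X^\pm$ at $(t_1,t_2,t_3)$ has factors $\chi_\vartheta(t_2+t_1,t_3)$ and $\chi_{\vartheta'}(t_2-t_1,t_3)$. It therefore decays polynomially in $|t_1|+|t_2|+|t_3|$. It follows that it lies in some $L^p$ and that the covariance is nonsingular.

*Step 3: densities.* Let $f^\pm$ be the density of $\nu^{-1/2}$ times the centered sum of $\nu$ copies of $X^\pm$. Apply Fact 1 with $s=6r+2$. By Step 1, the two expansions have the same $g$, and the same $H_j$ for $j\le r-2$.

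On the set $\Omega=\{g\ge\nu^{-2r}\}$, we have $\|x\|=O(\sqrt{\log\nu})$, and the remainder is $O(\nu^{-r})g$. For large $\nu$ and a fixed polynomial $H$, this gives
$$f^\pm\ge g/2,\qquad |f^+-f^-|\le\nu^{-(r-1)/2}Hg\qquad\text{on }\Omega.$$
Off $\Omega$ we have $g\le\nu^{-r}\sqrt g$, so $\int_{\Omega^c}(1+x_1^2)f^\pm=O(\nu^{-r})$. Using $(\sqrt{f^+}-\sqrt{f^-})^2\le(f^+-f^-)^2/g$ on $\Omega$, we conclude that
$$\int(1+x_1^2)\big(\sqrt{f^+}-\sqrt{f^-}\big)^2=O(\nu^{1-r}).\tag{7}$$
The remaining categories add an independent vector with the same law under both signs. This cannot increase Hellinger distance, so the first claim follows.

*Step 4: conditional means.* Write $x=(x_1,z)$. We have $f^-(x_1,z)=f^+(-x_1,z)$, so the two densities share the marginal $\bar f(z)$. By Cauchy–Schwarz,
$$\big(2\bar f(z)\,\mathbb E^+[x_1\mid z]\big)^2=\Big(\int x_1(f^+-f^-)\,dx_1\Big)^2\le4\bar f(z)\int x_1^2\big(\sqrt{f^+}-\sqrt{f^-}\big)^2dx_1 .$$
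Divide by $4\bar f(z)$, integrate over $z$, and use (7) with $U_k=\sqrt\nu\,x_1$. Conditional Jensen's inequality accounts for the remaining categories. This proves (6). ∎

**Algorithms.** In dimension one, take the two instances $\ell_c^\pm(w)=\pm Gv_cw$. Then $F_k^\pm(w)=h(w)\pm G(U_k/N_k)w$. In both instances, the algorithm's entire input is the same function of $(\pm U_k,N_k,Q_k)_{k\le K}$.

By Lemma A.2 and independence of the clients, the two input laws are at total variation distance $\tau=O(\sqrt{KC^{1-r}})=o(1)$. The target gradients are $\mu w\pm G\bar v$, and their absolute values sum to at least $2G\bar v$ at every $w$. One instance therefore has expected error at least $G\bar v(1-\tau)$. Letting $C\to\infty$ and then $\gamma\to0$ proves (b).

**Fixed weights.** Since $e_r\le1$, it suffices to consider rules with $\mathbb E\|\mathbf q-\mathbf T\|_1\le1$. We first show that their weights are bounded in probability.

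For large $C$, pairing the block copies gives at least $C/3$ disjoint pairs $(c_j,c_j')$ of categories with equal abundance. Put $\Delta_{k,j}=\mathbf D_{k,c_j}-\mathbf D_{k,c_j'}$. Swapping one pair at one client preserves the joint law and all reports. So, given the reports and all $|\Delta_{k,j}|$, the signs of the $\Delta_{k,j}$ are independent and uniform. Khintchine's inequality and the triangle inequality in $\mathbb R^K$ give
$$1\ge\mathbb E\sum_j\Big|\sum_kp_k\Delta_{k,j}\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big[\|p\|_2\,\min_k\sum_j|\Delta_{k,j}|\Big].$$
By Bernstein's inequality, with probability $1-O(Ke^{-C/A})$, every client has $C/A\le N_k\le AC$ and $\sum_j|Y_{k,c_j}-Y_{k,c_j'}|\ge C/A$. Hence $\Pr(\|p\|_2>M)\le A/M+o(1)$ for every fixed $M$.

Let $m_k=\mathbb E[U_k\mid N_k,Q_k]/N_k$. We have $|m_k|\le1$, and $N_k\ge C/A$ except with exponentially small probability. So (6) gives $\mathbb Em_k^2=O(C^{-r})$.

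Finally, $\|\mathbf q-\mathbf T\|_1\ge\langle v,\mathbf T-\mathbf q\rangle=\bar v-\sum_kp_kU_k/N_k$. Restrict to the event $\|p\|_2\le M$, condition on the reports and the server's randomness, and apply Cauchy–Schwarz:
$$\mathbb E\|\mathbf q-\mathbf T\|_1\ge\bar v\,\Pr(\|p\|_2\le M)-M\sqrt{K\,\mathbb Em_1^2}.$$
The last term is $o(1)$ when $K\ll C^r$. All estimates are uniform over rules. Let $C\to\infty$, then $M\to\infty$, then $\gamma\to0$. This proves (a).

Both arguments use a single abundance vector, so revealing it does not help. For $r=1$, the space $\mathcal V_1=\mathrm{span}\{\theta\}$ does not involve $\phi$, and the argument uses only the symmetry of the reports. This proves the claim that follows Theorem 5.1. ∎

### A.6. Proof of Theorem 5.1

The sample covariance of $K$ i.i.d. pairs $(X_k,W_k)$ is an unbiased U-statistic of order two. Hoeffding's variance bound gives
$$\mathrm{Var}\big(\widehat{\mathrm{Cov}}(X,W)\big)\le\frac1{2K}\,\mathbb E\big[(X_1-X_2)^2(W_1-W_2)^2\big].\tag{8}$$

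**Parts (a) and (c).** Suppose that $\mathbb E_\theta[(1+Y^2)(1+\phi(Y)^2)]$ is bounded on $I$. The difference $Q_1-Q_2$ is a sum of $C$ independent centered terms. Hence (8) gives $\mathrm{Var}(C\mathbf q_c)=O(C/K)$ for the weights (1). Together with (2),
$$\mathbb E\|\mathbf q-\mathbf T\|_1\le\max_{\theta\in I}\big|1-\mathrm{Cov}_\theta(Y,\phi(Y))\big|+A\sqrt{C/K}.$$

For (a), take $\phi(y)=-(\beta-1)/y$. The moment condition holds because $\beta>2$. Since $\mathbb EY=\beta\theta$ and $\mathbb EY^{-1}=1/((\beta-1)\theta)$, the covariance equals one for every $\theta$. Substituting $Q_k=-(\beta-1)C^2(1+d_k)/N_k$ into (1) gives the stated weights.

For (c), note that
$$\mathrm{Cov}_\theta(Y,Y^j)=j\,\theta^{j+1}\,\Gamma(\beta+j)/\Gamma(\beta).$$
By Weierstrass's theorem applied to $\theta^{-2}$, some combination of $\theta^2,\theta^3,\dots$ is within $\gamma$ of one on $I$. Let $\phi$ be the corresponding polynomial.

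**Part (b).** Let $\Theta=\sum_c\theta_c$, and let $\Psi$ be the digamma function. We have $\mathbb E\log\mathbf D_{k,c'}=\Psi(\theta_{c'})-\Psi(\Theta)$. Multiplying the Dirichlet density by $\mathbf D_{k,c}/\pi_c$ increases $\theta_c$ by one. Since $\Psi(x+1)-\Psi(x)=1/x$,
$$\mathrm{Cov}(\mathbf D_{k,c},\log\mathbf D_{k,c'})=\frac{\mathbf 1\{c=c'\}-\pi_c}{\Theta},\qquad \mathrm{Cov}(\mathbf D_{k,c},d_k)=\frac{\pi_c-\mathbf T_c}{\Theta}.$$
The stated weights give
$$\mathbf q_c=\sum_kn_k\mathbf D_{k,c}-\bar N\hat s_c,$$
where $\hat s_c$ is the sample covariance of $(\mathbf D_{k,c},d_k)$. The first term is $\mathrm{Beta}(K\theta_c,K(\Theta-\theta_c))$, with mean $\pi_c$ and variance $O(1/(KC^2))$. The factor $\bar N$ has mean $\Theta$ and variance $\Theta/K$, and is independent of $\hat s_c$. Thus $\mathbb E\mathbf q_c=\mathbf T_c$.

For the variance, note that $\mathbb E\mathbf D_{k,c}^4=O(C^{-4})$ and
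$$\frac1C\sum_c\log Y_{k,c}=\log(N_k/C)-d_k .$$
The left side has fourth central moment $O(C^{-2})$. Since $N_k$ and $d_k$ are independent, Jensen's inequality gives the same bound for $d_k$. By (8) and Cauchy–Schwarz, $\mathrm{Var}\,\hat s_c=O(1/(KC^3))$. Hence
$$\mathrm{Var}(\bar N\hat s_c)=\mathbb E\bar N^2\,\mathrm{Var}\,\hat s_c+\mathrm{Var}(\bar N)\,(\mathbb E\hat s_c)^2=O(1/(KC)).$$
Summing the standard deviations over $c$ gives $A\sqrt{C/K}$.

**The bound on $\mathcal E$.** In (a), $\kappa_{1,1}\equiv1$ for the chosen $\phi$. In (b), the reports determine $Q_k=\sum_c\log Y_{k,c}$, and
$$\kappa_{1,1}(\theta)=\theta\big(\Psi(\theta+1)-\Psi(\theta)\big)=1.$$
Run the algorithm of Appendix A.4 with $r=2$, $P=1$ and $Z=Z_{1,1}$. For this estimator, (4) needs only the moment condition stated above, which holds in both cases. The result is $\mathcal E\le AK^{-1/4}$. ∎
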